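\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{corollary}[theo]{Corollary}
\newtheorem{proposition}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem*{algorithm}{Algorithm}

\title{Limits of Logarithmic Regret in the Parking Problem with Changing Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ankirchner and Thiel showed that a driver who parks repeatedly near one target, without knowing the Poisson intensity of free lots, has minimax regret of order $\ln T$. We determine how far this extends when the target changes from round to round. For independent targets with an arbitrary distribution we give a formula for the minimax regret, exact up to factors that depend neither on the distribution nor on $T$. Logarithmic regret is possible if and only if $Ee^{LZ}<\infty$, where $Z$ is the target and $L$ the upper bound on the intensity. Exponential targets give the order $\ln T$, $\ln T\ln\ln T$ or $(\ln T)^2$ according as their rate is above, at or below $L$, and no distribution is worse than $(\ln T)^2$. For continuous long-tailed targets and intensities near a constant $\mu$, the minimax regret is asymptotic to $\frac{2\ln2-1}{8\mu}(\ln T)^2$. The lower bounds hold for all stopping rules, even if all targets are announced in advance.
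\end{abstract}

\begin{center}\footnotesize
\begin{tabular}{r@{ : }p{10cm}}
{\itshape 2020 MSC} & Primary: 60G40, 62C20; secondary: 93E35, 68Q32.\\
{\itshape Keywords} & parking problem, minimax regret, censored observations, lower bounds.
\end{tabular}
\end{center}

\section*{Introduction}

An agent drives down a one-way street and wants to park close to a target. Free lots form an inhomogeneous Poisson process whose intensity she does not know. She makes the trip many times, and each time she sees the street up to the lot she takes. Ankirchner and Thiel \cite{AT} prove that the minimax regret after $T$ rounds is of order $\ln T$, over a class $\cM(L)$ of smooth intensities bounded by $L$. They expect their approach to carry over to other search problems.

For one target the order $\ln T$ cannot be lowered, so we ask how far its scope can be widened. The analysis in \cite{AT} rests on the fact that in every round the agent fails, with probability bounded below, to find a lot before the target. These accidents show her the street behind the target at no extra cost. If the target changes, then she has to learn a whole function of thresholds, and parts of the street are rarely seen. Does the regret remain logarithmic?

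We answer this for independent targets with any distribution $\nu$ on $[0,\infty)$. A position $z$ is passed either on the way to a later target or by accident after an earlier one. Let $Z\sim\nu$. In the least favourable environment, a round passes $z$ with probability of order $w(z)=Ee^{-L(z-Z)^+}$. We prove that the minimax regret is of order
\[
E\left[\frac{\ln(1+Tw(Z))}{w(Z)}\right],
\]
uniformly in $\nu$ and $T$. This is $O(\ln T)$ exactly when $Ee^{LZ}<\infty$. Otherwise every policy has superlogarithmic regret in some fixed environment. Thus the boundary is set by the \emph{upper} bound on the intensity: where lots are plentiful, the agent is seldom carried far beyond her target and learns little about what lies ahead.

For the lower bounds one cannot pass to constant intensities as in \cite{AT}, since a constant intensity can be learned on the first stretch of the street. We hide an independent parameter in each unit interval. The perturbations must be small enough not to change the probability of long accidental drives. We must also rule out that the agent profits from driving past her target on purpose. For the upper bound we splice the observed pieces of earlier trips into complete paths and solve the indifference equation of \cite{AT} with them.

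\subsubsection*{Comparison with the literature}

The parking problem goes back to \cite{MM}; see \cite{ST} for Poisson arrivals. The closest work is \cite{AT}. From it we take the environment class, the indifference equation and the idea of estimating the integrated intensity. Its minimax rate is the case $\nu=\delta_0$ of ours. The follow-up \cite{ABT} treats Bayesian learning of a constant intensity during a single trip. Both articles keep the target fixed, and we know of no earlier regret bounds for changing targets.

Repeated prophet inequalities have similarly censored feedback. There the regret is of order $\sqrt T$ up to logarithmic factors \cite{GKSW,Wang}. Ordered contexts with one-sided feedback are studied by Han, Zhou and Weissman \cite{HZW} for first-price auctions, again at polynomial rates that are tight up to logarithms. They separate independent from adversarial contexts, and the rank argument behind our ceiling $(\ln T)^2$ is of the kind used there. In our problem the logarithmic factors are the whole regret, and ranks alone do not determine them.

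Combining fragments of censored paths is a classical idea of survival analysis \cite{Aalen}. Our lower bounds use coordinatewise testing in the manner of Assouad \cite{Tsy} and, like \cite{AT}, the van Trees method \cite{GL}. For compensators and likelihoods of point processes we refer to \cite{Bre}.

\section{The parking problem with an arbitrary target}

Fix $S<0$ and $L>1$. Put $s:=|S|$ and $\ell:=\ln(2)/s+1/L$, and assume $\ell<L$. As in \cite{AT}, the class $\cM(L)$ consists of the continuously differentiable $\lambda:[S,\infty)\to[\ell,L]$ with $|\lambda'|\le L$. The letters $c,C$ denote positive constants that depend only on $S$ and $L$ and may change from line to line. We write $f\asymp g$ if $cg\le f\le Cg$.

Let $N$ be a Poisson process on $[S,\infty)$ with intensity $\lambda\in\cM(L)$. Its points are the free lots. A \emph{stopping rule} is a stopping time $\sigma$ of the natural filtration of $N$ that is almost surely a free lot, for every $\lambda\in\cM(L)$. An example is the first free lot $\tau_b$ after a threshold $b$. Put
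\[
\Lambda(x,y):=\int_{x\wedge y}^{y}\lambda(u)\,du,\qquad
\phi(y):=E[\tau_y-y]=\int_y^\infty e^{-\Lambda(y,u)}\,du\in\Big[\frac1L,\frac1\ell\Big].
\]
Note that $\Lambda(x,y)=0$ for $x\ge y$, and that $E(\tau_y-y)^2\le2/\ell^2$. For a target $z\ge0$ let
\begin{equation}\label{F}
F(b):=\int_b^z e^{\Lambda(y,z)}\,dy-\phi(z),\qquad b\in[S,z].
\end{equation}
Then $F'\le-1$, $F(z)\le-1/L$ and $F(z-s)\ge(e^{\ell s}-2)/\ell>0$. Hence $F$ has a unique zero $b^*=b^*_\lambda(z)\in(z-s,z)$. This is the indifference level of \cite{AT}.

\subsubsection*{Optimality gap}

Define $\Delta_\lambda(\sigma,z):=E|\sigma-z|-(z-b^*)$ and
\[
g(y):=\begin{cases}0,&y\le b^*,\\ \int_{b^*}^y e^{\Lambda(u,y)}\,du,&b^*\le y\le z,\\ \phi(y),&y\ge z.\end{cases}
\]
In particular $g(y)\ge(y-b^*)^+$ for $y\le z$. The next lemma identifies $g(y)$ as the price of rejecting a free lot at $y$.

\begin{lemma}\label{gap}
Every stopping rule $\sigma$ satisfies
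\begin{equation}\label{identity}
\Delta_\lambda(\sigma,z)=E\Big[(b^*-\sigma)^++\sum_{y<\sigma}g(y)\Big],
\end{equation}
where the sum runs over free lots. Thus $\tau_{b^*}$ is optimal and has expected cost $z-b^*$. Moreover:
\begin{enumerate}[(1)]
\item For $b\in[z-s,z]$ we have $\Delta_\lambda(\tau_b,z)\le\frac12(\max\lambda)\,e^{L|b-b^*|}(b-b^*)^2$, with the maximum taken between $b$ and $b^*$.
\item $E(\sigma-\tau_z)^+\le\Delta_\lambda(\sigma,z)$ and $P(\sigma>\tau_z)\le L\Delta_\lambda(\sigma,z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $V(y):=E|\tau_y-z|=\int_y^\infty|u-z|\lambda(u)e^{-\Lambda(y,u)}du$ solves $V'(y)=\lambda(y)(V(y)-|y-z|)$. Integration by parts shows that $V(y)-|y-z|$ equals $-e^{-\Lambda(y,z)}F(y)$ for $y\le z$ and $\phi(y)$ for $y\ge z$. So it equals $g(y)$ for $y\ge b^*$. The compensation formula gives
\[
E\sum_{y\le\sigma}g(y)=E\int_S^\sigma\lambda(y)g(y)\,dy=EV(\sigma\vee b^*)-(z-b^*).
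\]
Subtract the finite quantity $Eg(\sigma)$ and use $V(\sigma\vee b^*)-g(\sigma)=|\sigma-z|-(b^*-\sigma)^+$. This proves \eqref{identity}.

By \eqref{identity}, the gap of $\tau_b$ is at most $\int_b^{b^*}(b^*-y)\lambda(y)dy$ if $b\le b^*$, and equals $\int_{b^*}^b\lambda g$ otherwise. This gives (1). For (2), note that $E(\sigma-\tau_z)^+=\Delta_\lambda(\sigma,z)-\Delta_\lambda(\sigma\wedge\tau_z,z)$ and $g(\tau_z)\ge1/L$.
\end{proof}

\section{Learning optimal rules for changing targets}

Let $N^0,N^1,\dots$ be independent copies of $N$, and let $\tau_b^i$ be the first point of $N^i$ after $b$. Let $\mathbf z=(z_n)_{n\ge0}$ be a sequence of targets in $[0,\infty)$.

\begin{defi}[Policy]
A policy $\pi$ chooses in round $n$ a lot $\sigma_n=\pi_n(\mathbf z,H_n,N^n)$, where $\pi_n$ is measurable and $\pi_n(\mathbf z,H_n,\cdot)$ is a stopping rule. The history $H_n$ consists of an independent random seed and the paths of $N^i$ on $[S,\sigma_i]$ for $i<n$. The regret is
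\[
\cR^\pi_{\lambda,\mathbf z}(T):=\sum_{n=0}^T\Big(E|\sigma_n-z_n|-\big(z_n-b^*_\lambda(z_n)\big)\Big).
\]
Its average over targets that are i.i.d.\ with law $\nu$, and independent of everything else, is denoted by $\cR^\pi_{\lambda,\nu}(T)$.
\end{defi}

A policy may therefore use future targets, and it may reject free lots behind the target. Our algorithm does neither. Throughout, $Z$ has law $\nu$ and $\bar\nu(z):=P(Z\ge z)$.

\begin{defi}[Coverage]
We set
\[
W_n^\lambda:=\sum_{i<n}e^{-\Lambda(z_i,z_n)},\qquad w_\lambda(z):=Ee^{-\Lambda(Z,z)},\qquad
\Phi_\lambda(T):=E\left[\frac{\ln(1+Tw_\lambda(Z))}{w_\lambda(Z)}\right].
\]
\end{defi}

Thus $W_n^\lambda$ is the expected number of earlier trips that pass $z_n$ if the agent always takes the first free lot behind her target. We identify numbers with constant intensities. For a constant $\mu$,
\begin{equation}\label{wconst}
w_\mu(z)=Ee^{-\mu(z-Z)^+}=\int_0^\infty\mu e^{-\mu t}\,\bar\nu(z-t)\,dt.
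\end{equation}

\begin{algorithm}[\textbf{Indifference levels from spliced paths (ILS)}]
In round $n$ put $z:=z_n$ and proceed as follows.
\begin{enumerate}
\item Set $p_0:=z-s$. For $i=0,\dots,n-1$ let $I_i:=(p_i,\sigma_i\wedge z]$, which may be empty, and
\[
p_{i+1}:=\begin{cases}z-s,&\sigma_i>z,\\ p_i\vee\sigma_i,&\sigma_i\le z.\end{cases}
\]
\item With $K:=\#\{i<n:\sigma_i>z\}$, compute for $y\in[z-s,z]$
\[
\hat\Lambda(y):=\min\Big\{Ls,\ \frac{\sum_{i<n}N^i(I_i\cap(y,z])}{K+1}\Big\},\qquad
\hat\phi:=\frac{\sum_{i<n}\one_{\{\sigma_i>z\}}(\tau_z^i-z)}{K+1}.
\]
\item Let $\hat b_n$ be the zero of $\hat F(b):=\int_b^ze^{\hat\Lambda(y)}dy-\hat\phi$ in $[z-s,z]$, or $z-s$ if there is none. Park at $\sigma_n:=\tau^n_{\hat b_n}$.
\end{enumerate}
\end{algorithm}

All these quantities are observed, since $\sigma_i>z$ implies $\tau_z^i\le\sigma_i$. Step 1 continues an interrupted path with the next trip that gets further. This avoids the bias of keeping only the trips that passed $z$, which tend to have few free lots just before $z$. The algorithm needs neither $\nu$ nor $T$.

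\section{Main results}

\begin{theo}[Upper bound of ILS]\label{upper}
For all $\lambda\in\cM(L)$, all $\mathbf z$ and $\nu$, and all $T\ge1$,
\[
\cR^{ILS}_{\lambda,\mathbf z}(T)\le C\sum_{n=0}^T\frac1{1+W_n^\lambda},\qquad
\cR^{ILS}_{\lambda,\nu}(T)\le C\Phi_\lambda(T).
\]
Moreover, $\Phi_\lambda(T)\le\Phi_L(T)\le2+\frac12(\ln T)^2$.
\end{theo}

The bound $\Phi_\lambda(T)$ cannot be improved near any environment, for any target distribution. For $\mu\in\cM(L)$ let $\cB_T(\mu):=\{\lambda\in\cM(L):\|\lambda-\mu\|_\infty\le1/\ln T\}$.

\begin{theo}[Matching lower bound]\label{lower}
For all $\mu\in\cM(L)$, all $\nu$ and all $T\ge3$,
\[
\inf_\pi\sup_{\lambda\in\cB_T(\mu)}\cR^\pi_{\lambda,\nu}(T)\asymp\Phi_\mu(T),\qquad
\inf_\pi\sup_{\lambda\in\cM(L)}\cR^\pi_{\lambda,\nu}(T)\asymp\Phi_L(T).
\]
ILS attains both orders.
\end{theo}

\begin{theo}[The range of logarithmic regret]\label{boundary}\leavevmode
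\begin{enumerate}[(1)]
\item If $Ee^{LZ}<\infty$, then $\cR^{ILS}_{\lambda,\nu}(T)\le C(1+\ln Ee^{LZ})\ln(T+1)$ for all $\lambda\in\cM(L)$ and $T\ge1$.
\item If $Ee^{LZ}=\infty$, then $\Phi_L(T)/\ln T\to\infty$. Moreover, for every policy $\pi$ there is a single $\lambda\in\cM(L)$ such that $\cR^\pi_{\lambda,\nu}(T)\ge c\,\Phi_L(T)$ for infinitely many $T$.
\end{enumerate}
\end{theo}

\begin{corollary}\label{examples}
As $T\to\infty$, the minimax regret on $\cM(L)$ has the following order, with constants that may depend on $\nu$.
\begin{center}\upshape
\begin{tabular}{ll}
target distribution & order\\\hline
exponential with rate larger than $L$ & $\ln T$\\
exponential with rate $L$ & $\ln T\,\ln\ln T$\\
density proportional to $\exp(-Lz+z^\gamma)$, $0<\gamma<1$ & $(\ln T)^{1+\gamma}$\\
exponential with rate smaller than $L$, Pareto, lognormal & $(\ln T)^2$
\end{tabular}
\end{center}
\end{corollary}

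For distributions such as the last two, even the leading constant does not depend on $\nu$.

\begin{theo}[Exact constant for long tails]\label{constant}
Let $\mu\in(\ell,L)$ be constant. Suppose that $\bar\nu$ is continuous and positive, and that $\bar\nu(z+1)/\bar\nu(z)\to1$ as $z\to\infty$. Then
\[
\lim_{T\to\infty}\frac1{(\ln T)^2}\inf_\pi\sup_{\lambda\in\cB_T(\mu)}\cR^\pi_{\lambda,\nu}(T)=\frac{2\ln2-1}{8\mu}.
\]
\end{theo}

The upper bound here uses a policy tuned to $\mu$ and $T$; we do not claim that ILS attains the constant. Finally, the ceiling $(\ln T)^2$ is lost if the targets come in an unfavourable order.

\begin{theo}[Arbitrary targets]\label{arbitrary}
For all integers $T\ge D\ge1$,
\[
\sup_{\mathbf z\in[0,D)^{\N_0}}\ \inf_\pi\sup_{\lambda\in\cM(L)}\cR^\pi_{\lambda,\mathbf z}(T)\asymp D\ln(1+T/D),
\]
and ILS attains this order.
\end{theo}

We prove Theorem \ref{upper} in Section \ref{secupper}, Theorems \ref{lower}, \ref{boundary} and \ref{arbitrary} and the corollary in Section \ref{seclower}, and Theorem \ref{constant} in Section \ref{secconstant}.

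\section{Preliminary considerations}

We collect the properties of $\Phi_\lambda$ that we need. For $a\ge1$ put
\[
\Sigma_\lambda(a):=\sum_{n=0}^TE\frac1{a+nw_\lambda(Z)}.
\]

\begin{lemma}\label{Phi}
Let $\lambda,\mu\in\cM(L)$ and $T\ge1$.
\begin{enumerate}[(1)]
\item $\ln(1+T)\le\Phi_\lambda(T)\le\Phi_L(T)\le2+\frac12(\ln T)^2$, and $\Phi_\lambda(T)\le\Sigma_\lambda(1)\le3\Phi_\lambda(T)$.
\item If $T\ge3$ and $\lambda\in\cB_T(\mu)$, then $a+nw_\lambda(z)\asymp a+nw_\mu(z)$ for all $a\ge1$, $n\le T$ and $z\ge0$.
\item If $T\ge3$ and $a_0\ge1$, then $\Sigma_\lambda(a_0(\ln T)^2)\ge c(a_0)\Phi_\lambda(T)$, where $c(a_0)>0$ depends only on $a_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The function $w\mapsto\ln(1+Tw)/w$ decreases, and $\bar\nu\le w_L\le w_\lambda\le1$. Write $w=w_\lambda(Z)$. Since $P(\bar\nu(Z)\le u)\le u$, the variable $w$ stochastically dominates a uniform variable on $[0,1]$. Hence, for $x\ge1$,
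\begin{equation}\label{rank}
E\Big[\frac{\ln(1+Tw)}w\one_{\{Tw\le x\}}\Big]\le\int_0^x\frac{\ln(1+t)}t\,dt\le2+\tfrac12(\ln x)^2.
\end{equation}
Taking $x=T$ completes the first chain. Comparing the sum with an integral gives $\Phi_\lambda(T)\le\Sigma_\lambda(1)\le1+\Phi_\lambda(T)$, which yields the second.

(2) If $z-y\le(\ln T)/\ell$, then the values of $e^{-\Lambda(y,z)}$ under $\lambda$ and $\mu$ differ by a factor of at most $e^{1/\ell}$. Otherwise both are at most $1/T$. Thus $w_\lambda\le e^{1/\ell}w_\mu+1/T$, and likewise with the roles exchanged.

(3) We have $\Sigma_\lambda(a)\ge E[\ln(1+Tw/a)/w]$. If $Tw>a^2$, then $\ln(1+Tw/a)\ge\frac12\ln(1+Tw)$. So \eqref{rank} with $x=a^2$ gives
\[
\Sigma_\lambda(a)\ge\tfrac12\Phi_\lambda(T)-1-(\ln a)^2.
\]
Let $a=a_0(\ln T)^2$. As $\Phi_\lambda(T)\ge\ln T$, the right side is at least $\Phi_\lambda(T)/4$ for $T\ge T_0(a_0)$. For smaller $T$ use $\Sigma_\lambda(a)\ge\Sigma_\lambda(1)/a$.
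\end{proof}

The next lemma is a version of the Abel--Dini theorem on series.

\begin{lemma}\label{dini}
We have $E[1/w_L(Z)]\le1+\ln Ee^{LZ}$. If $Ee^{LZ}=\infty$, then $E[1/w_L(Z)]=\infty$.
\end{lemma}

\begin{proof}
Put $Y:=e^{LZ}\ge1$ and $m(y):=E[Y\wedge y]$ for $y\ge1$. Then $1/w_L(Z)=Y/m(Y)$.

Suppose that $EY<\infty$, and let $t(y):=E[Y\one_{\{Y\le y\}}]$. We have $m\ge1\vee t$. Under the measure $Y\,dP$, the event $\{t(Y)\le x\}$ has mass at most $x$. Therefore
\[
E\frac Y{m(Y)}\le\int_0^{EY}\frac{dx}{1\vee x}=1+\ln EY.
\]
Suppose that $EY=\infty$, so that $m(y)\to\infty$. Both $m(y)$ and $y/m(y)$ are nondecreasing, whence $Y/m(Y)\ge(Y\wedge y)/m(y)$. For every $x$ it follows that
\[
E\Big[\frac Y{m(Y)}\one_{\{Y>x\}}\Big]\ge\lim_{y\to\infty}\frac{m(y)-x}{m(y)}=1.
\]
Hence $Y/m(Y)$ is not integrable.
\end{proof}

\section{MSE of the estimated threshold}

\begin{proposition}\label{mse}
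For every $\mathbf z$, every $\lambda\in\cM(L)$ and every $n$, ILS satisfies
\[
E\big(\hat b_n-b^*_\lambda(z_n)\big)^2\le\frac C{1+W_n^\lambda}.
\]
\end{proposition}

\begin{proof}
Write $z=z_n$, $W=W_n^\lambda$ and $\alpha=e^{-Ls}$. The error is at most $s$, so we may assume $W\ge1$. Let $\mathcal G_i$ be generated by $N^0,\dots,N^{i-1}$. Both $p_i$ and $\hat b_i$ are $\mathcal G_i$-measurable.

\emph{The number of passes.} Let $q_i:=P(\sigma_i>z\mid\mathcal G_i)=e^{-\Lambda(\hat b_i,z)}$. Since $\hat b_i\in[z_i-s,z_i]$, we have $\alpha W\le\sum_{i<n}q_i\le W$. The martingale sum $K-\sum_{i<n}q_i$ has second moment at most $W$. By Chebyshev's inequality,
\begin{equation}\label{K}
EK\le W,\qquad P(K<\alpha W/2)\le\frac4{\alpha^2W}.
\end{equation}

\emph{The two estimators.} Each point of $(z-s,z]$ lies in $K$ or $K+1$ of the intervals $I_i$. Put
\[
M(y):=\sum_{i<n}\int_{I_i\cap(y,z]}\big(dN^i_u-\lambda(u)du\big),\qquad
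\tilde M:=\sum_{i<n}\one_{\{\sigma_i>z\}}\big(\tau_z^i-z-\phi(z)\big).
\]
Given $\mathcal G_i$, the indicator of $I_i$ is predictable for $N^i$. Moreover, $\{\sigma_i>z\}$ then depends only on $N^i$ up to $z$, so it is independent of $\tau_z^i$. Both sums thus consist of martingale differences, and
\[
EM(y)^2=E\sum_{i<n}\int_{I_i\cap(y,z]}\lambda(u)\,du\le Ls(W+1),\qquad E\tilde M^2\le\frac{2W}{\ell^2}.
\]
The covering property and $\Lambda(y,z)\le Ls$ also give
\[
|\hat\Lambda(y)-\Lambda(y,z)|\le\frac{|M(y)|+Ls}{K+1},\qquad
|\hat\phi-\phi(z)|\le\frac{|\tilde M|+1/\ell}{K+1}.
\]

\emph{The threshold.} The function $\hat F$ has slope at most $-1$, and $\hat F(z)\le0$. Hence $|\hat b_n-b^*|\le|\hat F(b^*)|$, also when $\hat F$ has no zero. As $F(b^*)=0$, we obtain $|\hat b_n-b^*|\le X/(K+1)$ with
\[
X:=e^{Ls}\int_{z-s}^z\big(|M(y)|+Ls\big)dy+|\tilde M|+\frac1\ell,\qquad EX^2\le CW.
\]
Together with \eqref{K} this yields
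\[
E(\hat b_n-b^*)^2\le\frac{4s^2}{\alpha^2W}+\frac{4EX^2}{\alpha^2W^2}\le\frac CW.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{upper}}\label{secupper}

The bound for fixed $\mathbf z$ follows from Lemma \ref{gap}(1) and Proposition \ref{mse}. Now let the targets be i.i.d. Given $z_n$, the variable $W=W_n^\lambda$ is a sum of $n$ independent $[0,1]$-valued variables with mean $w=w_\lambda(z_n)$. For any such sum, the convexity of $x\mapsto t^x$ gives
\begin{equation}\label{inverse}
E\frac1{1+W}=\int_0^1Et^W\,dt\le\int_0^1(1-w+wt)^n\,dt\le\min\Big\{1,\frac1{(n+1)w}\Big\}\le\frac2{1+nw}.
\end{equation}
Hence $\cR^{ILS}_{\lambda,\nu}(T)\le C\Sigma_\lambda(1)$, and Lemma \ref{Phi}(1) completes the proof.\qed

\section{Lower bounds: Proofs of Theorems \ref{lower}, \ref{boundary} and \ref{arbitrary}}\label{seclower}

Let $\psi(y):=y^2(1-y)^2\one_{[0,1]}(y)$ and $\psi_j(y):=\psi(y-j-1)$ for $j\in\N_0$. The function $\psi_j$ is continuously differentiable and supported on $[j+1,j+2]$. It satisfies $0\le\psi_j\le1$, $|\psi_j'|\le1$ and $\int\psi_j=1/30$. We first show that no stopping rule suits two intensities that differ just behind the target.

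\begin{lemma}\label{separation}
Let $z\in[j,j+1)$ and $\epsilon>0$, and let $\lambda$ and $\tilde\lambda:=\lambda-\epsilon\psi_j$ belong to $\cM(L)$. Then $\Delta_\lambda(\sigma,z)+\Delta_{\tilde\lambda}(\sigma,z)\ge c\epsilon^2$ for every stopping rule $\sigma$.
\end{lemma}

\begin{proof}
Passing from $\lambda$ to $\tilde\lambda$ increases $\phi(z)$ by at least
\[
(e^{\epsilon/30}-1)\int_{j+2}^\infty e^{-L(y-z)}dy\ge\frac{\epsilon e^{-2L}}{30L}.
\]
It leaves the integrand in \eqref{F} unchanged, and this integrand is at most $e^{Ls}$ on $[z-s,z]$. So the indifference levels $b$ and $\tilde b$ satisfy $c\epsilon\le d:=b-\tilde b\le s$.

Let $\xi$ be the first free lot after $\tilde b+d/3$, and let $B:=\{\xi\le\tilde b+2d/3\}$. The events $B\cap\{\sigma\le\xi\}$ and $B\cap\{\sigma>\xi\}$ are determined by the path on $[S,z]$. Each therefore has the same probability under both intensities. On the first, the variable in \eqref{identity} for $\lambda$ is at least $b-\sigma\ge d/3$. On the second, the variable for $\tilde\lambda$ is at least $\xi-\tilde b\ge d/3$. The two gaps thus add up to at least
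\[
\tfrac d3P(B)\ge\tfrac d3(1-e^{-\ell d/3})\ge c\epsilon^2.\qedhere
\]
\end{proof}

Next we limit the use of deliberate exploration. Fix $\mathbf z$, $T$, a policy and a prior on $\cM(L)$. Let $\bar P$, $\bar E$ and $\bar\cR$ denote probability, expectation and regret, averaged over the prior. The expected number of trips before round $n$ that pass $j$ is
\[
G_n(j):=\sum_{i<n}\bar P(\sigma_i>j).
\]

\begin{lemma}\label{exploration}
Suppose that the prior is concentrated on intensities $\lambda\ge\underline\lambda$, where $\underline\lambda\in\cM(L)$ has integrated intensity $\underline\Lambda$. Let $\cN\subseteq\{0,\dots,T\}$. For $n\in\cN$ let $j_n\in\N_0$ satisfy $j_n\le z_n+1$, and put $U_n:=\sum_{i<n}e^{-\underline\Lambda(z_i,j_n)}$. Then, for $a\ge1$,
\[
\sum_{n\in\cN}\frac1{a+G_n(j_n)}\ge\sum_{n\in\cN}\frac1{a+U_n}-\frac Ca\,\bar\cR.
\]
\end{lemma}

\begin{proof}
Put $x_j:=\sum_{i\le T}\bar P(\tau^i_{z_i}\le j<\sigma_i)$. An interval $[\tau,\sigma)$ contains at most $(\sigma-\tau)^++\one_{\{\sigma>\tau\}}$ integers. Hence Lemma \ref{gap}(2) gives $\sum_jx_j\le(1+L)\bar\cR$.

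Since $\bar P(\tau^i_{z_i}>j)\le e^{-\underline\Lambda(z_i,j)}$, we have $G_n(j_n)\le U_n+x_{j_n}$, and so
\[
\frac1{a+G_n(j_n)}\ge\frac1{a+U_n}-\frac{x_{j_n}}{(a+U_n)^2}.
\]
If $k$ earlier rounds $i\in\cN$ have $j_i=j_n$, then $U_n\ge e^{-L}k$. After summation over $n$, the coefficient of each $x_j$ is thus at most $\sum_{k\ge0}(a+e^{-L}k)^{-2}\le(1+e^L)/a$.
\end{proof}

\begin{proposition}\label{bayes}
Let $J\in\N_0$ and $\delta\in(0,1]$. Suppose that all intensities
\[
\lambda_\theta:=\lambda_0-\sum_{j\ge J}\theta_j\psi_j,\qquad\theta_j\in[0,\delta],
\]
belong to $\cM(L)$, and let $\underline\lambda$ be the smallest of them. Let $Q$ be the prior under which the $\theta_j$ are independent and uniform. Then every policy satisfies
\begin{align}
\int\cR^\pi_{\lambda_\theta,\mathbf z}(T)\,Q(d\theta)&\ge c\sum_{n=0}^T\frac{\one_{\{z_n\ge J\}}}{\delta^{-2}+W_n^{\underline\lambda}},\label{bayesz}\\
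\int\cR^\pi_{\lambda_\theta,\nu}(T)\,Q(d\theta)&\ge c\sum_{n=0}^TE\frac{\one_{\{Z\ge J\}}}{\delta^{-2}+nw_{\underline\lambda}(Z)}.\label{bayesnu}
\end{align}
\end{proposition}

\begin{proof}
Fix $\mathbf z$ and a round $n$ with $j:=\lfloor z_n\rfloor\ge J$. Let $r_n(\theta)$ be the expected gap in this round. Put
\[
G:=G_n(j+1),\qquad\epsilon:=\tfrac12(\delta^{-2}+G)^{-1/2}\le\delta/2.
\]
For $\theta$ with $\theta_j\le\delta/2$, obtain $\tilde\theta$ by adding $\epsilon$ to $\theta_j$. By the likelihood formula for stopped Poisson processes, the Kullback--Leibler divergence between the laws of $H_n$ under $\theta$ and $\tilde\theta$ is
\[
\mathrm{KL}(\theta)=\sum_{i<n}E_\theta\int_S^{\sigma_i}\Big(\lambda_\theta\ln\frac{\lambda_\theta}{\lambda_{\tilde\theta}}-\lambda_\theta+\lambda_{\tilde\theta}\Big)dy
\le\frac{\epsilon^2}\ell\sum_{i<n}P_\theta(\sigma_i>j+1).
\]
Here we used $x\ln(x/y)-x+y\le(x-y)^2/y$.

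Any two probability measures satisfy $\int\min(dP_1,dP_2)\ge\frac12e^{-\mathrm{KL}(P_1,P_2)}$; see \cite[Lemma 2.6]{Tsy}. Applying Lemma \ref{separation} for each value of $H_n$, we get
\[
r_n(\theta)+r_n(\tilde\theta)\ge c\epsilon^2e^{-\mathrm{KL}(\theta)}.
\]
Draw $\theta$ from $Q$ conditioned on $\theta_j\le\delta/2$. Then the laws of $\theta$ and $\tilde\theta$ both have density at most $2$ with respect to $Q$. Jensen's inequality and $\epsilon^2G\le1/4$ give
\[
4\int r_n\,dQ\ge c\epsilon^2e^{-2\epsilon^2G/\ell},\qquad\text{hence}\qquad\int r_n\,dQ\ge\frac c{\delta^{-2}+G}.
\]
Sum over $n$ and apply Lemma \ref{exploration} with $a=\delta^{-2}$ and $j_n=\lfloor z_n\rfloor+1$. As $j_n>z_n$, we have $U_n\le W_n^{\underline\lambda}$. Thus $\bar\cR$ is at least the right side of \eqref{bayesz} minus $C\bar\cR$. If $\bar\cR$ is finite, rearranging proves \eqref{bayesz}; otherwise there is nothing to prove.

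For i.i.d.\ targets we have $E[W_n^{\underline\lambda}\mid z_n]=nw_{\underline\lambda}(z_n)$, so \eqref{bayesnu} follows by Jensen's inequality.
\end{proof}

In the following let $\delta_0:=\min\{1,L-\ell\}$.

\begin{proof}[Proof of Theorem \ref{lower}]
By Lemma \ref{Phi}(1) and (2), $\Phi_\lambda(T)\asymp\Phi_\mu(T)$ for $\lambda\in\cB_T(\mu)$. So both upper bounds follow from Theorem \ref{upper}.

For the lower bound put $t:=1/(2L\ln T)<1/2$, and take
\[
\lambda_0:=(1-t)\mu+tL,\qquad\delta:=t\delta_0,\qquad J:=0.
\]
Then $\ell\le\lambda_\theta\le L$, $|\lambda_\theta'|\le(1-t)L+t\le L$ and $|\lambda_\theta-\mu|\le2tL$. Hence all $\lambda_\theta$ lie in $\cB_T(\mu)$. By \eqref{bayesnu} and Lemma \ref{Phi}(2), their average regret is at least $c\Sigma_\mu(\delta^{-2})$. By Lemma \ref{Phi}(3), this is at least $c\Phi_\mu(T)$. The choice $\mu=L$ gives the lower bound on $\cM(L)$.
\end{proof}

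\begin{proof}[Proof of Theorem \ref{boundary}]
We have $\Phi_L(T)\le\ln(T+1)E[1/w_L(Z)]$, so (1) follows from Theorem \ref{upper} and Lemma \ref{dini}. Now let $Ee^{LZ}=\infty$. Fatou's lemma and Lemma \ref{dini} show that $\Phi_L(T)/\ln T\to\infty$. Fix a policy.

\emph{The regret depends little on the far end of the street.} Let $r<\cR^\pi_{\lambda,\nu}(T)$. We claim that, for large $x$, every $\tilde\lambda\in\cM(L)$ agreeing with $\lambda$ on $[S,x]$ satisfies $\cR^\pi_{\tilde\lambda,\nu}(T)>r$. Indeed, the expected total cost on the event $\{\max_{n\le T}\sigma_n\le x\}$ is the same under both intensities. As $x\to\infty$, it increases to the expected total cost under $\lambda$. By \eqref{F}, the optimal costs for a target $z$ differ by at most $e^{-\ell(x-z)}/\ell$ if $z\le x$, and always by at most $s$. Dominated convergence proves the claim.

\emph{Construction of the environment.} All intensities $L-\sum_j\theta_j\psi_j$ with $\theta_j\in[0,\delta_0]$ lie in $\cM(L)$. We choose the coefficients in stages. Suppose that $\theta_0,\dots,\theta_{k-1}$ have been fixed, and put $\lambda_0:=L-\sum_{j<k}\theta_j\psi_j$. Since $\lambda_0=L$ on $[k+1,\infty)$,
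\[
w_{\lambda_0}(z)\le w_L(z)+e^{-L(z-k-1)},\qquad z\ge k+1.
\]
Moreover, $e^{Lz}w_L(z)=Ee^{L(Z\wedge z)}\to\infty$. So there is an integer $J>k$ with $w_{\lambda_0}\le2w_L$ on $[J,\infty)$.

Apply \eqref{bayesnu} with this $J$ and $\delta=\delta_0/\ln T$. Lemma \ref{Phi}(2) and the bound $w_L\ge e^{-LJ}$ on $[0,J]$ show that the average regret is at least
\[
c\sum_{n=0}^TE\frac{\one_{\{Z\ge J\}}}{\delta^{-2}+nw_L(Z)}\ge c\Big(\Sigma_L(\delta^{-2})-e^{LJ}\big(1+\ln(T+1)\big)\Big).
\]
By Lemma \ref{Phi}(3) and $\Phi_L(T)/\ln T\to\infty$, this exceeds $c_1\Phi_L(T)$ for all large $T$. The constant $c_1>0$ depends only on $S$ and $L$, and not on the stage.

Choose such a $T$, larger than those of earlier stages, and a $\theta$ whose regret exceeds $c_1\Phi_L(T)$, with $\theta_j=0$ for $k\le j<J$. By the claim, we can fix a longer finite initial segment of $\theta$ so that the inequality persists whatever coefficients follow. Repeating this defines the required $\lambda$.
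\end{proof}

\begin{proof}[Proof of Corollary \ref{examples}]
By Theorem \ref{lower} it suffices to evaluate $\Phi_L(T)$. In this proof constants may depend on $\nu$. The first row follows from Lemmas \ref{Phi}(1) and \ref{dini}.

In the next two rows the density $f$ is proportional to $\exp(-Lz+z^\gamma)$ with $\gamma\in[0,1)$. Then
\[
w_L(z)=e^{-Lz}\int_0^ze^{Lx}f(x)\,dx+\bar\nu(z)\asymp(1+z)^{1-\gamma}f(z),
\]
and $e^{-Lz}\le w_L(z)\le Ce^{-Lz/2}$. Hence $\Phi_L(T)\asymp\int_0^\infty(1+z)^{\gamma-1}\ln(1+Tw_L(z))\,dz$. The logarithm is at most $\ln(1+T)$, and at least $\frac12\ln T$ for $z\le(\ln T)/(2L)$. The range $z\ge2(\ln T)/L$ contributes $O(1)$. This gives both orders.

In the last row, $\bar\nu(z-t)\le Ce^{at}\bar\nu(z)$ for some $a<L$ and all $z,t\ge0$. So $w_L\asymp\bar\nu$ by \eqref{wconst}. As $\bar\nu(Z)$ is uniform, $\Phi_L(T)\asymp\int_0^1u^{-1}\ln(1+Tu)\,du\asymp(\ln T)^2$.
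\end{proof}

\begin{proof}[Proof of Theorem \ref{arbitrary}]
Suppose that $n_j$ of the targets $z_0,\dots,z_T$ lie in $[j,j+1)$. The $k$th of them has $1+W_n^\lambda\ge e^{-L}k$. By Theorem \ref{upper} and concavity, the regret of ILS is at most $C\sum_{j<D}\ln(1+n_j)\le CD\ln(1+T/D)$.

For the lower bound let $m_k:=\lceil e^{\ell k/2}\rceil$, and let $r\ge0$ be maximal with $D(m_0+\dots+m_r)\le T+1$. Then $r+1\ge c\ln(1+T/D)$. We arrange the targets in stages $t=0,\dots,D+r-1$. In stage $t$, each $j\in\{0,\dots,D-1\}$ with $0\le t-j\le r$ is the target $m_{t-j}$ times. All later targets are $0$.

By the end of stage $t$, the point $i$ has been the target at most $Ce^{\ell(t-i)/2}$ times. For every $\lambda\in\cM(L)$, a round of stage $t$ with target $j$ therefore has
\[
W_n^\lambda\le C\sum_{i\ge0}e^{\ell(t-i)/2}e^{-\ell(j-i)^+}\le Cm_{t-j}.
\]
Apply \eqref{bayesz} with $\lambda_0=L$, $J=0$ and $\delta=\delta_0$. Each of the $D(r+1)$ pairs $(t,j)$ contributes at least $c$.
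\end{proof}

\section{The exact constant: Proof of Theorem \ref{constant}}\label{secconstant}

Put $\eta:=1/\ln T$. For a target $z$, the indifference level under $\mu$ is $\beta:=z-\ln(2)/\mu$. Passing from $\mu$ to $\lambda\in\cB_T(\mu)$ changes $F$ by at most $C\eta$ on $[z-s,z]$. Hence, for a constant $C_0$,
\[
b^*_\lambda(z)\in I:=[\beta_-,\beta_+],\qquad\beta_\pm:=\beta\pm C_0\eta.
\]
We take $T$ so large that $I\subseteq[z-s,z]$. Let $h(t):=\mu^{-1}\min\{1-e^{-\mu t},e^{-\mu t}\}$ for $t\ge0$, and $h(t):=0$ for $t<0$. Direct integration gives
\[
\kappa:=\frac{\mu^2}2\int h^2=\frac{2\ln2-1}{4\mu}.
\]
We have to show that the limit in the theorem is $\kappa/2$. Fix $\epsilon\in(0,1)$ and a length $A\ge1$. The $O$-terms below may depend on $A$, but they are uniform in $z$, $n$ and $\lambda\in\cB_T(\mu)$.

\begin{lemma}\label{linear}
Let $\lambda\in\cB_T(\mu)$, let $\tilde\Lambda$ be a finite measure on $(z-s,z+A]$, and let $\tilde\phi\ge0$. On this interval put $\zeta(dy):=\tilde\Lambda(dy)-\lambda(y)dy$. Let
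\[
u:=\tilde\phi-\phi(z+A),\qquad\rho:=\sup_{x<y}|\zeta(x,y]|+|u|.
\]
If $\rho$ and $\eta$ are small enough, depending only on $S$, $L$ and $A$, then
\[
\tilde F(b):=\int_b^ze^{\tilde\Lambda(y,z]}dy-\int_z^{z+A}e^{-\tilde\Lambda(z,y]}dy-e^{-\tilde\Lambda(z,z+A]}\tilde\phi
\]
has a unique zero $\tilde b\in[z-s,z]$, and
\begin{equation}\label{expansion}
\tilde b-b^*=\int h(y-\beta)\,\zeta(dy)-\tfrac12e^{-\mu A}u+O\big(\rho(\rho+\eta)\big).
\end{equation}
\end{lemma}

\begin{proof}
We have $\tilde F=F+O(\rho)$, and $\tilde F$ has slope at most $-1$. By the bounds after \eqref{F}, the zero exists and $\tilde b-b^*=O(\rho)$. Between $b^*$ and $\tilde b$ we have $e^{\tilde\Lambda(y,z]}=2+O(\rho+\eta)$. Thus $\tilde b-b^*=\frac12\tilde F(b^*)+O(\rho(\rho+\eta))$.

Expand the exponentials in $\tilde F(b^*)-F(b^*)$ to first order. In the linear terms replace $\lambda$, $b^*$ and $\phi(z+A)$ by $\mu$, $\beta$ and $1/\mu$. Up to $O(\rho(\rho+\eta))$, this shows that $\tilde F(b^*)$ equals
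\[
\int_\beta^ze^{\mu(z-y)}\zeta(y,z]\,dy+\int_z^{z+A}e^{-\mu(y-z)}\zeta(z,y]\,dy+e^{-\mu A}\Big(\frac{\zeta(z,z+A]}\mu-u\Big).
\]
By Fubini's theorem this is $2\int h(y-\beta)\zeta(dy)-e^{-\mu A}u$.
\end{proof}

\subsubsection*{Upper bound}

We define a policy whose threshold always lies in the interval $I$ of the current target. In round $n$ put $z=z_n$, and let $K$ now be the number of $i<n$ with $z_i\ge z+A+s$. In these rounds the threshold was at least $z+A$, so $N^i$ was seen up to $\tau^i_{z+A}$. Let $\tilde\Lambda$ and $\tilde\phi$ be the averages of $N^i$ and of $\tau^i_{z+A}-z-A$ over these rounds. The threshold $\hat b$ is the point of $I$ closest to $\tilde b$. If $K=0$ or $\tilde F$ has no zero, take $\hat b=\beta$.

Condition on the targets and suppose that $K\ge1$. We are averaging $K$ independent paths, so Doob's inequality gives $E\rho^2=O(1/K)$. The linear part of \eqref{expansion} is centred. By independence of increments, its variance is at most
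\[
\frac1K\Big((\mu+\eta)\int h^2+\frac{e^{-2\mu A}}{2\ell^2}\Big).
\]
On $\{\rho\le\sqrt\eta\}$ the remainder has second moment $O(\eta/K)$, and $|\hat b-b^*|\le|\tilde b-b^*|$. The complementary event has probability $O(1/(\eta K))$, and on it $(\hat b-b^*)^2\le4C_0^2\eta^2$.

Choose first $A$ and then $T$ large. By Lemma \ref{gap}(1), the expected gap is then at most $(\kappa+\epsilon)/K$. It is also at most $\epsilon$, because $\hat b\in I$. Hence it is at most $(\kappa+2\epsilon)/(K+1)$, including when $K=0$.

Choose $J$ with $\bar\nu(z)\le(1+\epsilon)\bar\nu(z+A+s)$ for $z\ge J$. Given $z_n=z$, the count $K$ is binomial with parameters $n$ and $\bar\nu(z+A+s)$. Since $\bar\nu(Z)$ is uniform, \eqref{inverse} yields
\[
E\frac1{K+1}\le\frac1{(n+1)\bar\nu(J+A+s)}+(1+\epsilon)\frac{1+\ln(n+1)}{n+1}.
\]
The regret is therefore at most $\frac12(\kappa+2\epsilon)(1+\epsilon)(\ln T)^2(1+o(1))$. Now let $\epsilon\to0$.

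\subsubsection*{Lower bound}

\emph{The prior.} Choose a continuously differentiable $\chi:\mathbb R\to[0,1]$, supported in $[0,1]$, with $\int\chi\ge1-\epsilon$. For $m\in\N$ and $k\in\N_0$ put $\chi_k(y):=\chi(my-k)$. For $z\ge s$, let $\cK$ be the set of $k$ with $[k/m,(k+1)/m]\subseteq[z-s,z+A]$, and let $a_k:=\int h(y-\beta)\chi_k(y)dy$. The function $h$ is Lipschitz and decays exponentially. We can therefore fix first $A$ and then $m$ so large that
\begin{equation}\label{riemann}
m\sum_{k\in\cK}a_k^2\ge(1-\epsilon)^3\int h^2\qquad\text{for all }z\ge s.
\end{equation}
Let $\lambda_\theta:=\mu+\sum_k\theta_k\chi_k$, where the $\theta_k$ are independent with density $q(t)$ proportional to $(\eta^2-t^2)^2$ on $[-\eta,\eta]$. Then $\int(q')^2/q=10/\eta^2$. For large $T$, all $\lambda_\theta$ lie in $\cB_T(\mu)$.

\emph{From a stopping rule to an estimator.} Fix a policy, a sequence $\mathbf z$ and a round $n$ with $z=z_n\ge s$. Call $H_n$, together with the path of $N^n$ on $[S,\beta_-]$, the data. Given $\theta$ and the data, $\xi:=\tau^n_{\beta_-}$ has density at least $\mu-O(\eta)$ on $I$. The data determine a set $\Gamma\subseteq I$ such that, for $\xi\in I$, we have $\sigma_n\le\xi$ exactly when $\xi\in\Gamma$. By \eqref{identity}, the averaged gap $\bar r_n$ of round $n$ satisfies
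\[
\bar r_n\ge(\mu-O(\eta))\,\bar E\Big[\int_\Gamma(b^*-y)^+dy+\int_{I\setminus\Gamma}(y-b^*)^+dy\Big].
\]
Let $d_1$ and $d_2$ be the Lebesgue measures of $\Gamma\cap[\beta_-,b^*]$ and $[b^*,\beta_+]\setminus\Gamma$. The bracket is at least $\frac12(d_1^2+d_2^2)$. The estimator $\hat b:=\beta_+-|\Gamma|$ depends only on the data, and $\hat b-b^*=d_2-d_1$. Hence
\begin{equation}\label{reduction}
\bar r_n\ge\tfrac12(\mu-O(\eta))\,\bar E(\hat b-b^*)^2.
\end{equation}

\emph{The van Trees argument.} For $k\in\cK$, the logarithmic derivative in $\theta_k$ of the joint density of parameter and data is
\[
Y_k:=\frac{q'(\theta_k)}{q(\theta_k)}+\sum_{i\le n}\int\frac{\chi_k}{\lambda_\theta}\big(dN^i-\lambda_\theta\,dy\big),
\]
where each integral extends over the stretch contained in the data. The $Y_k$ are orthogonal, because the $\theta_k$ are independent and $\chi_k\chi_{k'}=0$ for $k\ne k'$. With $j_n:=\lfloor z_n-s\rfloor$ and $a:=1+10m\mu(\ln T)^2$,
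\[
\bar EY_k^2\le\frac{10}{\eta^2}+\frac{1+G_n(j_n)}{m(\mu-\eta)}\le\frac{a+G_n(j_n)}{m(\mu-\eta)}.
\]
The likelihood and $b^*$ are continuously differentiable in $\theta_k$, and $q(\pm\eta)=0$. Integration by parts therefore gives
\[
\bar E\big[(\hat b-b^*)Y_k\big]=\bar E\,\frac{\partial b^*}{\partial\theta_k}=a_k+O(\eta).
\]
The last step is Lemma \ref{linear} with $\zeta(dy)=t\chi_k(y)dy$, $u=0$ and $t\to0$. Bessel's inequality now shows that
\[
\bar E(\hat b-b^*)^2\ge\frac{m(\mu-\eta)}{a+G_n(j_n)}\sum_{k\in\cK}\big(a_k+O(\eta)\big)^2.
\]
As $|\cK|\le m(A+s)$, we conclude from \eqref{riemann} and \eqref{reduction} that $\bar r_n\ge(1-\epsilon)^4\kappa/(a+G_n(j_n))$ for large $T$.

\emph{Summation.} Lemma \ref{exploration} with $\underline\lambda=\ell$ gives, for every $\mathbf z$,
\begin{equation}\label{almost}
\Big(1+\frac Ca\Big)\bar\cR\ge(1-\epsilon)^4\kappa\sum_{n=0}^T\frac{\one_{\{z_n\ge s\}}}{a+U_n}.
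\end{equation}
Now let the targets be i.i.d. For $z\ge s+1$ we have $E[U_n\mid z_n=z]\le nw_\ell(z-s-1)$. The assumption on $\nu$ implies $\bar\nu(z-t)\le C_\nu e^{\ell t/2}\bar\nu(z)$ for all $z,t\ge0$. By \eqref{wconst} and dominated convergence, $w_\ell(z-s-1)/\bar\nu(z)\to1$. Choose $J\ge s+1$ such that this ratio is at most $1+\epsilon$ on $[J,\infty)$. By Jensen's inequality, for large $T$ the sum in \eqref{almost} has expectation at least
\[
\frac1{1+\epsilon}\int_0^{\bar\nu(J)}\frac{\ln(1+Tt/a)}t\,dt\ge\frac1{2(1+\epsilon)}\Big(\ln\frac{T\bar\nu(J)}a\Big)^2.
\]
Since $a\to\infty$ and $\ln a=O(\ln\ln T)$, the lower limit in the theorem is at least $\frac{(1-\epsilon)^4}{1+\epsilon}\cdot\frac\kappa2$. Letting $\epsilon\to0$ completes the proof.\qed

\end{document}
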